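# The largest bootstrap sample that is valid for every statistic, in smooth density and normal mean models

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a distribution fitted in any way to $n$ observations, $B$ i.i.d. samples of size $m$ are drawn. They are used to estimate the mean of a $[0,1]$-valued statistic of $m$ observations, and the error is maximised over all such statistics.

(i) For $s$-Hölder densities on $[0,1]^d$ with values in $[1/2,2]$, and fixed $s,d$, the order of the minimax mean square error is found for all $n,m,B$. The error vanishes if and only if $B\to\infty$ and $m=o(\max\{n^{1/2},n^{4s/(4s+d)}\})$.

(ii) For a $d$-variate normal mean with identity covariance, and $d$ depending on $n$ in any way, the critical size is $\max\{n^{1/2},n/\sqrt d\}$.

In both models a bootstrap can be consistent for every statistic while its world is asymptotically singular to the real one.

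*MSC:* primary 62G09; secondary 62C20; 62G07; 62G10

*Keywords:* Bootstrap sample; Bootstrap world; Goodness-of-fit; Minimax risk; Model dimension; Smoothed bootstrap

## 1. Introduction

The bootstrap (Efron, 1979) fits one distribution to the data and uses samples from it for whatever statistic is of interest. Yatracos (2002) examined two weaknesses of this practice. A finite number $B$ of samples adds a Monte Carlo "cushion error". In addition, as the dimension grows, the law of a bootstrap sample becomes singular to that of a real sample. This leaves the basic questions open. Does singularity force the bootstrap to fail? Up to which size $m$ can bootstrap samples replace real ones for *every* statistic? Which fitted distribution makes that size largest?

These questions are answered here for two standard models, with no restriction on the fitted distribution. For $s$-Hölder densities on $[0,1]^d$ with values in $[1/2,2]$, and fixed $s,d$, the smallest attainable mean square error, in the worst case over $[0,1]$-valued statistics, has order

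$$
\min\Big\{1,\ \frac1B+\frac mn+\Delta^2\Big\},\qquad 
\Delta=\min\Big\{\frac{m^2}{n},\ \Big(\frac{m^{4s+d}}{n^{4s}}\Big)^{1/(4s+2d)}\Big\}
\tag{1}
$$

(Theorem 1). The critical size is therefore $\max\{n^{1/2},n^{4s/(4s+d)}\}$. When $d\ge4s$, no method of fitting improves on the order of Efron's bootstrap. When $d<4s$, an undersmoothed density estimate has a larger critical size.

Singularity sets in much earlier, at $m=n^{2s/(2s+d)}$. A fitted density that is as smooth as the true one cannot get beyond that size (Proposition 3). For the normal mean model considered by Yatracos, the critical size is $\max\{n^{1/2},n/\sqrt d\}$, uniformly in $d$ (Theorem 2).

The quantities $n^{-4s/(4s+d)}$ and $\sqrt d/n$ are the squared separation rates of goodness-of-fit testing. Proposition 4 gives a reason, valid in any model with bounded densities: a bounded fitted density that is valid at size $m$ yields a test at squared distance of order $1/m$.

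## 2. The setting, the motivation and the approach

### 2.1. The setting and earlier work

The original sample $\mathscr X=(X_1,\dots,X_n)$ is i.i.d. from $F$. A *world* is any probability measure $\hat G$ computed measurably from $\mathscr X$ and auxiliary random numbers. It may depend on $m$, $B$ and the model. It need not belong to the model or have a density. Given $\hat G$, the $B$ bootstrap samples are independent with the product law $\hat G^m$.

For a measurable $T$ with values in $[0,1]$, the target is $\zeta=\int T\,dF^m$. For instance, $T$ may indicate that a root lies below a given point. The ideal bootstrap estimate is $\hat\zeta_n=\int T\,d\hat G^m$, and $\hat\zeta^*_{n,B}$ is the average of $T$ over the $B$ samples, with $\hat\zeta^*_{n,\infty}=\hat\zeta_n$. The quality of the estimates and of the samples is measured by

$$
R_{m,B}(\hat G,F)=\sup_T E_F(\hat\zeta^*_{n,B}-\zeta)^2,\qquad 
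D_m(\hat G,F)=\|E_F\hat G^m-F^m\|_{TV}.
$$

Thus $T$ may depend on $F$ but not on $\mathscr X$. The number $D_m$ is also the largest absolute bias of $\hat\zeta^*_{n,B}$, whatever $B$ is.

Efron's bootstrap is known to be valid for arbitrary statistics when $m^2/n\to0$. For subsampling without replacement, $m/n\to0$ is enough (Politis and Romano, 1994; Bickel et al., 1997; Politis et al., 1999). Smoothed worlds have been studied for particular classes of statistics (Silverman and Young, 1987; Hall et al., 1989), as have worlds given by generative models (Tran et al., 2026). Awan and Cai (2020) showed that $D_n$ does not vanish for the parametric bootstrap.

Sample amplification (Axelrod et al., 2020, 2024) uses the same unconditional distance as $D_m$. Its output need not be conditionally i.i.d., so every $m\le n$ is trivial there. Singh et al. (2018) judge a sampler by its conditional law and relate that problem to density estimation. We know of no earlier determination of the critical $m$ over all worlds.

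### 2.2. The motivation and the approach

Conditioning on $\hat G$ separates the cushion error:

$$
E(\hat\zeta^*_{n,B}-\zeta)^2=E(\hat\zeta_n-\zeta)^2+B^{-1}E\,\mathrm{Var}_{\hat G^m}(T).
\tag{2}
$$

The last term is at most $1/(4B)$. The first term on the right is the integral of $(T-\zeta)\otimes(T-\zeta)$ against $E\hat G^{2m}-F^{2m}$. That function has oscillation at most one, so

$$
D_m^2\le R_{m,\infty}\le D_{2m}.
\tag{3}
$$

Validity for every statistic is thus governed by the *unconditional* law of the bootstrap sample.

The upper bound below adapts Ingster's (1987) second moment method, with the estimation error in the place of a prior. The lower bound uses the familiar hypercube of densities. The difficulty is that a world may be atomic and may copy the data. Lemma 1 supplies two bounded statistics whose means can be controlled under every distribution.

Throughout, $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, so that $\|F-G\|_{TV}\le H(F,G)$ and $H^2(F^n,G^n)\le nH^2(F,G)$. The $L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

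Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. The model $\mathscr F$ consists of the densities $f$ on $[0,1]^d$ with $1/2\le f\le2$ whose derivatives of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$. In statements about $\mathscr F$, the positive constants $c,C$ and those implied by $\asymp$ depend only on $s,d,L$.

## 3. Examples

**Example 1.** Let $F=N(\mu,I_d)$ and $\hat G=N(\bar X,I_d)$. Then

$$
H^2(\hat G^m,F^m)=2-2\exp\{-m|\bar X-\mu|^2/8\},
$$

so the two worlds become singular when $md/n\to\infty$.

Unconditionally, a bootstrap sample differs from a real one only through its mean, whose covariance is $(m^{-1}+n^{-1})I_d$ instead of $m^{-1}I_d$. The Kullback–Leibler divergence is $\frac d2\{m/n-\log(1+m/n)\}\le dm^2/(4n^2)$. A similar computation appears in Axelrod et al. (2024). Pinsker's inequality and (3) give

$$
R_{m,\infty}\le m\sqrt d/n .
$$

For $n/d\ll m\ll n/\sqrt d$, the worlds are asymptotically singular and the bootstrap is consistent for every statistic.

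**Example 2.** Let $\hat G$ be the empirical distribution, let $F$ be arbitrary, and let $m\le n$. The $m$ resampled indices are distinct except with probability at most $m^2/(2n)$. Hence $\hat\zeta_n$ is within $m^2/(2n)$ of the $U$-statistic with kernel $T$. The latter is the ideal subsampling estimate. It is unbiased, with variance at most $m/(4n)$ (Hoeffding, 1948). Therefore

$$
D_m\le m^2/n,\qquad R_{m,\infty}\le m/n+m^4/n^2 .
\tag{4}
$$

## 4. A geometry for the error of a world

This section is heuristic. The Hellinger distance measures the *length* of the error $\hat g-f$ of a fitted density. A statistic chosen before the data cannot point in the random direction of this error. It responds to what the errors of different original samples have in common, that is, to their *inner product*.

Suppose that $K$ coefficients of $f$ are estimated without bias and the rest are dropped. The noise has squared length $K/n$, but two independent copies of it have inner product of order only $\sqrt K/n$. The bias, of squared length $K^{-2s/d}$, is shared by both copies. The two worlds are therefore close when

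$$
m(K^{-2s/d}+K/n)\to0,
$$

whereas validity for every statistic should need only

$$
m(K^{-2s/d}+\sqrt K/n)\to0 .
$$

Optimising $K$ gives the sizes $n^{2s/(2s+d)}$ and $n^{4s/(4s+d)}$. Once $K$ exceeds $m^2$, two real observations seldom fall in the same one of $K$ cells. Further refinement then costs nothing, and its limit is Efron's world.

## 5. Confirming the heuristics

### 5.1. An undersmoothed world

Divide $[0,1]^d$ into $K$ equal cubes, $K$ being a $d$th power. Let $\Pi$ be the $L^2$ projection on the functions that are polynomials of degree at most $\ell$ in each cube. Its range has an orthonormal basis $(\phi_j)$ of at most $CK$ functions, each supported in one cube and bounded by $C\sqrt K$. Consequently $\|\Pi g\|_\infty\le C\|g\|_\infty$. By Taylor's formula, $\|\Pi f-f\|_\infty\le CK^{-s/d}$ on $\mathscr F$.

The estimate $\tilde f=\sum_j\{n^{-1}\sum_i\phi_j(X_i)\}\phi_j$ integrates to one. Let $\hat G_K$ have density $\tilde f$ if $0\le\tilde f\le3$, and let it be uniform otherwise.

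**Proposition 1.** *Put $\gamma^2=mK^{-2s/d}+m^2K/n^2$. For $F\in\mathscr F$, the world $\hat G_K$ satisfies*

$$
D_m^2\le C(\gamma^2+Ke^{-cn/K}),\qquad R_{m,\infty}\le C(m/n+\gamma^2+Ke^{-cn/K}).
$$

**Proof.** We may assume that $\gamma$ is below a small constant. Then $m\le n$, and $r=\Pi f-f$ satisfies $\|r\|_\infty\le1/4$ and $m\|r\|^2\le C\gamma^2$.

Write $e=\tilde f-\Pi f=\sum e_j\phi_j$. For fixed $g$, the integral $\int ge$ is the centred average of the $\Pi g(X_i)$, and has variance at most $2\|g\|^2/n$. The inequality $\exp z\le1+z+z^2$ for $|z|\le1$ gives

$$
E\exp\Big(t\int ge\Big)\le\exp(2t^2\|g\|^2/n)\qquad(\|g\|_\infty\le1,\ |t|\le cn).
\tag{5}
$$

By Bernstein's inequality, $P(|e_j|>z)\le2\exp(-cnz^2)$ for $0<z\le K^{-1/2}$. Let $\Omega=\{\max_j|e_j|\le c_1K^{-1/2}\}$, with $c_1\le1$ so small that $\|e\|_\infty\le1/4$ on $\Omega$. Then $P(\Omega^c)\le CK\exp(-cn/K)$ and $E1_\Omega\exp(cne_j^2)\le C$. Averaging over $j$ and using convexity,

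$$
E1_\Omega\exp(cn\|e\|^2/K)\le C.
\tag{6}
$$

On $\Omega$ the world has density $\tilde f=f(1+u)$, where $u=(e+r)/f$ and $|u|\le1$.

Let primes refer to an independent original sample, and put

$$
W=\int uu'f=\int ue'+\int er/f+\int r^2/f .
$$

Take $t=\pm c_2m/\gamma$, so that $|t|\le c_2n/\sqrt K$. Applying (5) to $e'$ gives

$$
E1_\Omega\exp(tW)\le E1_\Omega\exp\Big\{\frac{16t^2}{n}(\|e\|^2+\|r\|^2)+t\int er/f+2|t|\|r\|^2\Big\}.
$$

Both $t^2\|r\|^2/n$ and $|t|\|r\|^2$ are bounded, and $t^2/n\le c_2^2n/K$. For small $c_2$, the Cauchy–Schwarz inequality, (5) and (6) bound the right side by a constant. Thus $E1_\Omega\exp(c_2m|W|/\gamma)\le C$. Since $|(1+W)^m-1-mW|\le(mW)^2\exp(m|W|)$, it follows for $\gamma\le c_2/4$ that

$$
E1_\Omega\{(1+W)^m-1-mW\}^2\le C\gamma^4.
\tag{7}
$$

Now expand the likelihood ratio of the two worlds as

$$
\prod_{i\le m}(1+u(y_i))=1+\sum_i u(y_i)+\Lambda .
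$$

Because $\int uf=0$, the inner product of $\Lambda$ and $\Lambda'$ in $L^2(F^m)$ is $(1+W)^m-1-mW$. On $\Omega$,

$$
\hat\zeta_n-\zeta=\int h(e+r)+\langle T,\Lambda\rangle,\qquad 
h(y)=\sum_{i\le m}\{E_{F^m}(T\mid Y_i=y)-\zeta\}.
$$

The variances under $F$ of the $m$ terms of $h$ sum to at most $\mathrm{Var}\,T$, so $\|h\|^2\le2m$. Hence $\int h(e+r)$ has mean $O(\gamma)$ and variance at most $4m/n$. By (7),

$$
E1_\Omega\langle T,\Lambda\rangle^2
=\langle T\otimes T,E1_\Omega\Lambda\otimes\Lambda\rangle
\le\{E1_\Omega1_{\Omega'}\langle\Lambda,\Lambda'\rangle^2\}^{1/2}\le C\gamma^2 .
$$

The mean square error is therefore at most $C(m/n+\gamma^2)+P(\Omega^c)$. By the Cauchy–Schwarz inequality, the absolute bias is at most $C\gamma+CP(\Omega^c)^{1/2}$. $\square$

### 5.2. Lower bounds for arbitrary worlds

Fix a smooth $\psi\not\equiv0$, supported inside the unit cube, with $|\psi|\le1$. Let it be odd under $y_1\mapsto1-y_1$ and orthogonal to the polynomials of degree at most $\ell$. A multiple of a high odd-order derivative of a symmetric bump will do.

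Let $\psi_j$ be the copy of $\psi$, of the same height, in the $j$th cube. For $\theta\in\{-1,1\}^K$, let $F_\theta$ have density

$$
1+\delta\sum_j\theta_j\psi_j,\qquad 0<\delta\le c_0K^{-s/d}.
$$

For a suitable $c_0\le1/2$, all these densities belong to $\mathscr F$.

Give $\theta$ the uniform prior. The likelihood factorises over the cubes, so given $(\mathscr X,\hat G)$ the $\theta_j$ are independent. Call their means $\eta_j$. If $p_\pm$ are the densities of $\mathscr X$ for $\theta_j=\pm1$, the other signs being fixed, then $\eta_j=(p_+-p_-)/(p_++p_-)$. Its conditional second moment is

$$
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-)\le2n\delta^2/K .
$$

Thus, for any vector $w$ determined by $(\mathscr X,\hat G)$,

$$
E|\eta|^2\le2n\delta^2,\qquad E(\langle\theta,w\rangle^2\mid\mathscr X,\hat G)\le(|\eta|^2+1)|w|^2 .
\tag{8}
$$

In the next lemma, a statistic is a randomised function, with values in $[-1,1]$, of four independent samples of Poisson$(\lambda)$ sizes. Its mean when the samples come from $G$ is written $T(G)$.

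**Lemma 1.** *Let $\lambda\ge1$, $K\le\lambda^2$ and $x=\delta\sqrt\lambda\le1/2$. There are statistics $T_0$ and $T_\theta$, and maps $\rho(G)\in[0,1]$ and $w(G)\in\mathbb R^K$ not depending on $\theta$, such that for every probability measure $G$ and every $\theta$:*

(i) *$T_\theta(G)=\rho(G)\sin\langle\theta,w(G)\rangle$, and $T_\theta(F_\theta)\ge cx$;*

(ii) *$T_0(G)\ge c\min\{1,\sqrt K|w(G)|^2\}$, and $T_0(F_\theta)\le x^2$.*

**Proof.** Put

$$
\nu=\lambda/K,\quad a=\min(\nu,1),\quad \tau=\sqrt{a/\nu},\quad t=(Ka)^{-1/2},\quad A=4Ka^2 .
$$

Then $\tau\le1$, $t\le1$ and $A\ge4$.

From one Poisson sample $(Y_i)$, define $S_j=0$ if cube $j$ is empty. Otherwise let $S_j$ be a random sign with conditional mean $\sin\{\tau\sum_i\psi_j(Y_i)\}$, drawn independently for each $j$. Under any $G$ the $S_j$ are independent. Write $\alpha_j=P(S_j\ne0)$ and $b_j=ES_j$, which depend only on $G$.

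Under $F_\theta$ we have $\alpha_j=1-e^{-\nu}\le a$. The characteristic function of a compound Poisson sum and the oddness of $\psi$ give $b_j=\theta_j\beta$, where

$$
\beta=\exp\Big\{-\nu\int(1-\cos\tau\psi)\Big\}\,\sin\Big\{\nu\delta\int\psi\sin\tau\psi\Big\}.
$$

Since $\nu\tau^2\le1$ and $\nu\delta\tau=x\sqrt{a/K}$,

$$
cx\sqrt{a/K}\le\beta\le x\sqrt{a/K}.
\tag{9}
$$

(i) Let $T_\theta=\sin(t\sum_j\theta_jS_j)$. Under $G$,

$$
E\exp(\mathrm it\theta_jS_j)=1-\alpha_j(1-\cos t)+\mathrm i\theta_jb_j\sin t .
$$

The real part exceeds $1/2$, and the modulus does not depend on $\theta_j$. The argument is $\theta_jw_j$, with $|w_j|\le2t|b_j|$. Multiplying over $j$ gives the stated form, $\rho$ being the product of the moduli.

Under $F_\theta$ each real part is at least $1-1/(2K)$, so $\rho\ge1/2$. By (9), $cx\le\langle\theta,w\rangle\le2x\le1$. This proves (i).

(ii) Compute $S_j'$ from the second sample and put $V_j=S_jS_j'$. Then $EV_j=b_j^2$ and $E|V_j|=\alpha_j^2$. Let $\chi(z)$ be $z/3$ truncated to $[-1,1]$, and let $U_1=\chi(\sum_jV_j/\sqrt A)$.

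The variable $V_j$ can be generated as follows. With probability $b_j^2$ it is forced to equal $1$. Otherwise it is symmetric, with variance $(\alpha_j^2-b_j^2)/(1-b_j^2)\le\alpha_j^2$. Thus $\sum V_j=N+Z$, where $N$ counts the forced indices. Given those indices, $Z$ is symmetric with variance at most $\sum\alpha_j^2$. As $\chi$ is odd, nondecreasing and Lipschitz,

$$
0\le U_1(G)\le|b|^2/(3\sqrt A).
$$

In particular $U_1(F_\theta)\le x^2$, by (9).

Suppose that $\sum\alpha_j^2\le A$. Then $|Z|\le2\sqrt A$ with conditional probability at least $3/4$. On this event, adding $N$ raises $\chi(Z/\sqrt A)$ by at least $\frac13\min(1,N/\sqrt A)$. Using $1-e^{-z}\ge z/2$ on $[0,1]$,

$$
U_1(G)\ge\tfrac14(1-Ee^{-N/\sqrt A})\ge\tfrac14\big(1-e^{-|b|^2/(2\sqrt A)}\big)\ge\tfrac1{16}\min(1,|b|^2/\sqrt A).
$$

To handle $\sum\alpha_j^2>A$, let $\varphi=\exp(-4\sum_j|V_j|/A)$, and let $\varphi'$ be its copy from the last two samples. The mean $\varphi_0$ of $\varphi$ under $F_\theta$ does not depend on $\theta$, and $\varphi_0\ge e^{-1}$ by Jensen's inequality. If $\sum\alpha_j^2>A$, its mean under $G$ is at most $\exp\{-A(1-e^{-4/A})\}\le e^{-2}$.

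Hence $U_2=(\varphi-\varphi_0)(\varphi'-\varphi_0)$ always has nonnegative mean. That mean is zero under $F_\theta$, and is at least $1/20$ when $\sum\alpha_j^2>A$. Take $T_0=(U_1+U_2)/2$. Since $\sqrt K|w|^2\le8|b|^2/\sqrt A$, (ii) follows. $\square$

Put $m_n=\max\{n^{1/2},n^{4s/(4s+d)}\}$.

**Proposition 2.** (a) *If $K\le(m/8)^2$, every world satisfies*

$$
\sup_{F\in\mathscr F}D_m\ge c\min\{1,\ \sqrt mK^{-s/d},\ m\sqrt K/n\}-e^{-m/8}.
$$

(b) *If $n\to\infty$ and $m/m_n\to\infty$, then $\inf_{\hat G}\sup_{F\in\mathscr F}D_m\to1$.*

**Proof.** Write $w=w(\hat G)$ and $y=\lambda\sqrt K/n$. Expectations without a subscript include the prior.

(a) Take $\lambda=m/8$. The four Poisson sizes total more than $m$ with probability at most $e^{-m/8}$. Put $\varepsilon=\sup_FD_m+e^{-m/8}$. Every statistic of Lemma 1 then satisfies $|E_\theta T(\hat G)-T(F_\theta)|\le2\varepsilon$.

Let $0<x\le\min\{1/2,\,y,\,c_0\sqrt\lambda K^{-s/d}\}$, and put $\delta=x/\sqrt\lambda$ and $z=\varepsilon+x^2$. By Lemma 1(ii),

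$$
E\min\{1,\sqrt K|w|^2\}\le Cz.
\tag{10}
$$

By Lemma 1(i) and posterior independence,

$$
E\{T_\theta(\hat G)\mid\mathscr X,\hat G\}=\rho(\hat G)\,\mathrm{Im}\prod_j(\cos w_j+\mathrm i\eta_j\sin w_j)\le\min\{1,|\eta||w|\}.
$$

The inequality holds because $|\mathrm{Im}\,z_1z_2|\le|\mathrm{Im}\,z_1|+|\mathrm{Im}\,z_2|$ in the unit disc. Split the expectation according to whether $\sqrt K|w|^2>1$. Then (8), (10) and the Cauchy–Schwarz inequality give

$$
cx-2\varepsilon\le Cz+C(n\delta^2z/\sqrt K)^{1/2}=Cz+Cx\sqrt{z/y}\le Cz+C\sqrt{xz}.
$$

Hence $z\ge c_3x$, with $c_3$ independent of $x$. Choose the largest permitted $x$ not exceeding $c_3/2$. Then $\varepsilon\ge c_3x/2$, which proves (a).

(b) Choose $\lambda$ with $\lambda/m_n\to\infty$ and $m/\lambda\to\infty$. Let $K$ be the largest $d$th power not exceeding $\min\{\lambda^2,\lambda^{d/(2s)}\}$. Then $K\to\infty$ and $y\to\infty$. Take $x\le c_0$ to be a small constant, and $\delta=x/\sqrt\lambda$.

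If $\sqrt K|w|^2>1$, then $T_0(\hat G)-T_0(F_\theta)\ge c-x^2>0$. On the complementary event, (8) gives

$$
E\big[T_\theta(\hat G)^2;\ \sqrt K|w|^2\le1\big]\le(2n\delta^2+1)/\sqrt K=2x^2/y+K^{-1/2}\to0,
$$

whereas $T_\theta(F_\theta)\ge cx$. So, with probability tending to one, at least one of the two means under $\hat G$ differs from its value under $F_\theta$ by a fixed $c_4>0$.

With probability tending to one, $m$ observations supply $\lfloor m/(8\lambda)\rfloor\to\infty$ independent replicates of $(T_0,T_\theta)$. Reject when either average is more than $c_4/2$ from its mean under $F_\theta$. By Chebyshev's inequality, the rejection probability tends to zero under $F_\theta^m$. Its prior average under $E_\theta\hat G^m$ tends to one. $\square$

### 5.3. The minimax error

**Theorem 1.** *Fix $s,d,L$, and let $\Delta$ be as in* (1).

(a) *For all $n,m\ge1$ and $1\le B\le\infty$,*

$$
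\inf_{\hat G}\sup_{F\in\mathscr F}R_{m,B}\asymp\min\{1,\ 1/B+m/n+\Delta^2\}.
$$

(b) *For all large $n$ and all $m\ge(\log n)^2$,*

$$
\inf_{\hat G}\sup_{F\in\mathscr F}D_m\asymp\min\{1,\Delta\}.
$$

(c) *As $n\to\infty$, the risk in* (a) *tends to zero if and only if $B\to\infty$ and $m/m_n\to0$. It tends to one if $m/m_n\to\infty$.*

*When $d\ge4s$, the empirical distribution attains the orders in* (a) *and* (b).

**Proof.** Both criteria are at most one and are nondecreasing in $m$. It therefore suffices to prove (a) and (b) for $m\le n$. Put $K_*=(n^2/m)^{d/(2s+d)}\ge1$. Then

$$
mK_*^{-2s/d}=m^2K_*/n^2,\qquad \Delta=(m/n)\min\{m,\sqrt{K_*}\}\ge1/n .
$$

*Upper bounds.* By (2), take $B=\infty$. If $K_*\ge m^2$ or $\Delta\ge1$, the empirical distribution suffices, by (4). Otherwise

$$
n^{2d/(4s+3d)}<m<n^{4s/(4s+d)} .
$$

This forces $d<4s$ and $K_*<n^{4d/(4s+3d)}$, a power of $n$ below the first. Apply Proposition 1 with $K=\lceil K_*^{1/d}\rceil^d$. Here $\gamma\le C\Delta$ and $Ke^{-cn/K}\le Cn^{-2}\le C\Delta^2$.

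*The term $1/B$.* Let $T$ be an indicator with $\zeta=1/2$. The right side of (2) is

$$
E\big[(\hat\zeta_n-\tfrac12)^2+B^{-1}\{\tfrac14-(\hat\zeta_n-\tfrac12)^2\}\big]\ge1/(4B).
$$

*The term $m/n$.* Use the two densities $1\pm\delta\psi$ with $\delta=c_0/(2\sqrt n)$. The corresponding laws of $\mathscr X$ are within $1/2$ in total variation. The statistic

$$
T=\tfrac12+\tfrac14\,\mathrm{Im}\prod_{i\le m}\{1+\mathrm i\psi(Y_i)/\sqrt m\}
$$

takes values in $[0,1]$. Its two targets are $\frac12\pm\frac14\mathrm{Im}(1+\mathrm i\delta\|\psi\|^2/\sqrt m)^m$, and they differ by at least $c\sqrt{m/n}$. Under one of the two densities, any estimate errs by at least half this difference with probability at least $1/4$.

*The term $\Delta^2$.* Let $n$ be large and $m\ge(\log n)^2$. In Proposition 2(a), take the largest $d$th power $K\le\min\{(m/8)^2,K_*\}$. This gives $\sup_FD_m\ge c\min(1,\Delta)-e^{-m/8}$, and the last term is $o(1/n)$. That proves (b), and also the bound in (a), since $R_{m,B}\ge D_m^2$. If $m<(\log n)^2$ or $n$ is bounded, then $\min(1,\Delta^2)\le Cm/n$, so nothing more is needed.

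Part (c) follows from (a) and Proposition 2(b). $\square$

**Remark 1.** By Example 2, for $m\le n$ subsampling has error of order at most $1/B+m/n$. Thus $\Delta^2$ is the price of drawing i.i.d. from a fitted distribution. It is a squared bias and involves only the law of one sample. It cannot be removed by increasing $B$, by coupling the $B$ samples, or by drawing a new random world for each of them.

The next proposition separates validity from closeness of the worlds. Part (a) is a form of the classical lower bound for density estimation (see Tsybakov, 2009). Part (b) is related to the limits on plug-in estimation found by Bickel and Ritov (2003).

**Proposition 3.** *Let $n\to\infty$ and $m/n^{2s/(2s+d)}\to\infty$.*

(a) *For any sequence of worlds there are $F_n\in\mathscr F$ under which $H^2(\hat G^m,F_n^m)\to2$ in probability.*

(b) *If the worlds have $s$-Hölder densities with a fixed Hölder constant, in particular if they lie in $\mathscr F$, then $\sup_{F\in\mathscr F}D_m\to1$.*

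**Proof.** Take $\delta=c_0K^{-s/d}$, with $K\to\infty$ chosen so that $n\delta^2/K\to0$ and $m\delta^2\to\infty$. By (8), $\langle\theta,w\rangle=o_P(K)$ whenever $w$ is determined by $\hat G$ and has uniformly bounded entries. Put $z_j=\int\psi_j\,d\hat G$. The corresponding integral under $F_\theta$ is $\theta_j\delta\|\psi\|^2/K$.

(a) With $w_j=\operatorname{sign}z_j$,

$$
2H(\hat G,F_\theta)\ge\sum_j\Big|z_j-\frac{\theta_j\delta\|\psi\|^2}{K}\Big|
\ge\frac{\delta\|\psi\|^2}{2K}(K-\langle\theta,w\rangle).
$$

Hence $mH^2(\hat G,F_\theta)\to\infty$ in probability under the prior, and so along some sequence of values of $\theta$. The affinity $\{1-H^2(\hat G,F_\theta)/2\}^m$ then tends to zero.

(b) Taylor's formula and the vanishing moments of $\psi$ give $|z_j|=O(\delta/K)$, uniformly in $j$. The function $\sum_j\theta_j\psi_j$ is bounded by one. Its mean is $o_P(\delta)$ under $\hat G$ and $\delta\|\psi\|^2$ under $F_\theta$. Since $m\delta^2\to\infty$, comparing its sample average with $\delta\|\psi\|^2/2$ separates the two laws with vanishing error. $\square$

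**Remark 2.** The range $n^{2s/(2s+d)}\ll m\ll m_n$ is nonempty for all $s$ and $d$. In this range every world is asymptotically singular to some real world, yet the worlds of Theorem 1 are uniformly consistent for every statistic.

### 5.4. The normal model in arbitrary dimension

**Lemma 2.** *Let $\bar V,\bar V'$ be independent averages of $N$ copies of a random vector $V$ with mean $v$ and covariance $\Sigma$. Let $\sigma$ be the Hilbert–Schmidt norm of $\Sigma$, and put $S=\langle\bar V,\bar V'\rangle$. Then $\sigma^2\le E\langle V,V'\rangle^2$ for an independent copy $V'$, and*

$$
ES=|v|^2,\qquad \mathrm{Var}\,S\le\frac{2\sigma|v|^2}{N}+\frac{\sigma^2}{N^2},\qquad 
P(S\le|v|^2/2)\le\frac{12\sigma}{N|v|^2}\quad(v\ne0).
$$

**Proof.** The first claim follows from $0\preceq\Sigma\preceq EV\otimes V$. Expansion about $v$ gives $\mathrm{Var}\,S=2\langle v,\Sigma v\rangle/N+\sigma^2/N^2$. The last bound is Chebyshev's inequality when $\sigma\le N|v|^2$, and is trivial otherwise. $\square$

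**Theorem 2.** *Let $F=N(\mu,I_d)$ with $\mu\in\mathbb R^d$. Let $n\to\infty$, with $d$ and $m$ depending on $n$ in any way, and put $m_{n,d}=\max\{\sqrt n,n/\sqrt d\}$.*

(a) *If $m/m_{n,d}\to0$ and $B\to\infty$, then $\inf_{\hat G}\sup_\mu R_{m,B}\to0$.*

(b) *If $m/m_{n,d}\to\infty$, then $\inf_{\hat G}\sup_\mu D_m\to1$.*

**Proof.** For (a), use (2) with Example 1 when $d\le n$ and with Example 2 otherwise.

For (b), we show that a world which passes a certain test would locate $\mu$ too accurately. If $d>n$, keep only the first $n$ coordinates of $\mu$ and of the bootstrap observations. We may therefore suppose $d\le n$.

Put $p=\lceil n/d\rceil$, $N=\lfloor m/(2p)\rfloor$ and $\omega=(N/\sqrt d)^{1/8}$. Then $\omega\to\infty$. From the $m$ observations form $2N$ disjoint batches of size $p$. Subtract $\mu$ from each batch mean and multiply by $\sqrt{p/d}$, obtaining $Z_i,Z_i'$ for $i\le N$. The test at $\mu$ accepts when all these vectors have norm at most $\omega$ and

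$$
\frac1{N^2}\sum_{i,j}\langle Z_i,Z_j'\rangle^2\le\frac{\omega^2}{d},\qquad 
\frac1{N^2}\sum_{i,j}\langle Z_i,Z_j'\rangle\le\frac{\omega^2}{N\sqrt d}.
$$

For a real sample the vectors are $N(0,I_d/d)$. For large $\omega$, the norm condition fails with probability at most $2Ne^{-d\omega^2/8}\to0$. The first average has mean $1/d$. The second has mean zero and variance $1/(N^2d)$. So a real sample is accepted with probability tending to one.

Let $\mathscr S$ be the set of $\mu$ whose test accepts with $\hat G^m$-probability at least $12/\omega$. Fix $\hat G$ and $\mu\in\mathscr S$. Let $Z$ be one batch vector under $\hat G$, and put $Y=Z1\{|Z|\le\omega\}$. The norm condition gives $P(|Z|>\omega)\le\omega/N$. On acceptance, truncation does not change the two averages.

Put $q=E\langle Y,Y'\rangle^2$. Apply Lemma 2 to $V=Y\otimes Y$, for which $|v|^2=q$ and $\sigma\le\omega^2\sqrt q$. It shows that either $q\le2\omega^2/d$ or $\sqrt q\le\omega^3/N$. In both cases $\sqrt q\le2\omega^3/\sqrt d$. Next apply Lemma 2 to $V=Y$, for which $\sigma\le\sqrt q$. This gives

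$$
|EY|^2\le\max\Big\{\frac{2\omega^2}{N\sqrt d},\frac{\omega\sqrt q}{N}\Big\}\le\frac{2}{\omega^4d}.
$$

Take two points $\mu,\tilde\mu$ of $\mathscr S$. Their vectors from the same batch differ by the constant $\sqrt{p/d}\,(\mu-\tilde\mu)$. Both have norm at most $\omega$ on an event of probability at least $1-2\omega/N$. Integrating their difference over this event gives

$$
\Big(1-\frac{2\omega}{N}\Big)\sqrt{p/d}\,|\mu-\tilde\mu|\le\frac{2\sqrt2}{\omega^2\sqrt d}+\frac{4\omega^2}{N}.
$$

Thus $\mathscr S$ has diameter $O(\omega^{-2}\sqrt{d/n})$, with an absolute constant.

Give $\mu$ the standard normal prior. The posterior is normal with covariance $I_d/(n+1)$. A ball of radius $\{\epsilon d/(n+1)\}^{1/2}$ has posterior mass at most $P(\chi_d^2\le\epsilon d)\le(e\epsilon)^{d/2}$ for $\epsilon<1$. Hence $P(\mu\in\mathscr S)\to0$, uniformly over worlds. The prior average of the probability that a bootstrap sample is accepted is at most $12/\omega+o(1)$, which proves (b). $\square$

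### 5.5. Why the testing rate appears

**Proposition 4.** *Let $M>0$, $0<\varepsilon<1/5$ and $m\ge2$. Suppose that $F$ and $\hat G$ have densities $f,\hat g\le M$ with respect to a $\sigma$-finite measure with separable $L^2$, and that $D_m(\hat G,F)\le\varepsilon$. Let $\hat g'$ be fitted to an independent original sample. There is $C=C(M,\varepsilon)$ such that, for each $f_0\in L^2$, with probability at least $1-5\varepsilon$,*

$$
\big|\langle\hat g-f_0,\hat g'-f_0\rangle-\|f-f_0\|^2\big|\le C\big(1/m+\|f-f_0\|/\sqrt m\big).
$$

*If the hypotheses hold throughout a model, then $2n$ observations suffice to test $f=f_0$ against $\|f-f_0\|^2\ge C'(M,\varepsilon)/m$ in that model, with both errors at most $5\varepsilon$.*

**Proof.** Put $u=\hat g-f$ and $N=\lfloor m/2\rfloor$. Let $\mathscr A$ be the convex set of finite-rank operators $A=\sum_ka_k\xi_k\otimes\xi_k$, with orthonormal $\xi_k$, $a_k\ge0$ and $\sum a_k^2\le1$.

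Apply Lemma 2 to the vector with coordinates $\sqrt{a_k}\{\xi_k(Y)-\int\xi_kf\}$. Under $\hat G$ we have $|v|^2=\langle u,Au\rangle$ and $\sigma\le M$. Under $F$ we have $v=0$ and $\sigma\le M$. Comparing the two probabilities of $\{S>\kappa/(2N)\}$ gives

$$
P(\langle u,Au\rangle>\kappa/N)\le\varepsilon+4M^2/\kappa^2+12M/\kappa\le2\varepsilon
$$

for a suitable $\kappa=\kappa(M,\varepsilon)$.

The exceptional event depends on $A$. This dependence is removed by a minimax argument in the manner of Nikishin (1970). The random variables $J\in[0,1]$ with $EJ\ge1-2\varepsilon$ form a weakly compact convex set. For a separately continuous bilinear function on a product of convex sets, the minimum over a compact factor and the supremum over the other factor may be interchanged (Sion, 1958). Hence a single $J$ satisfies $EJ\langle u,Au\rangle\le\kappa/N$ for all $A\in\mathscr A$.

The operator $EJ\,u\otimes u$ therefore has Hilbert–Schmidt norm at most $\kappa/N$. With $h=f-f_0$ and an independent copy $(u',J')$,

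$$
EJJ'\langle u,u'\rangle^2\le\kappa^2/N^2,\qquad EJ\langle u,h\rangle^2\le\kappa\|h\|^2/N .
$$

The quantity to be bounded is $\langle u,u'\rangle+\langle u,h\rangle+\langle u',h\rangle$. Since $E(1-JJ')\le4\varepsilon$, Markov's inequality proves the first claim. The test rejects when $\langle\hat g-f_0,\hat g'-f_0\rangle>C/m$. $\square$

**Remark 3.** For Hölder densities the minimax squared separation for testing uniformity is of order $n^{-4s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018). When $d<4s$, the bounded world $\hat G_K$ thus reaches the limit set by Proposition 4. When $d>4s$, Efron's world, which has no density, exceeds that limit. This is why Theorem 1 could not be deduced from testing bounds through Proposition 4.

## 6. Discussion

The three terms in (1) have different remedies. The cushion error $1/B$ is reduced by computation. The term $m/n$ is present for any method of estimation. The term $\Delta^2$ belongs to i.i.d. resampling itself, and for given $n$ and $m$ it can be avoided only by leaving that framework, as subsampling does.

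When a world is needed, its distance from the real one is the wrong guide to choosing it. For $d<4s$ and $m$ near the critical size, the world of Theorem 1 uses roughly $(n/m)^2$ cells, far more than density estimation would suggest. The admissible size falls with the dimension until it reaches $\sqrt n$. This happens at $d=4s$ for smooth densities and at $d=n$ for normal means. From there on, no fitted sampler has a critical size of larger order than one that copies the data.

The results concern the worst statistic, and do not contradict the success of the usual bootstrap with $m=n$ for regular ones. Theorem 1 gives orders rather than exact constants. It is proved for fixed $d$ and for densities bounded away from zero. The critical size for densities that may vanish is not determined here.
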